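# Restricted Eigenvalues on Convex Cones: Where the ε-Net Logarithm Disappears and Gaussian Width Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a small-ball condition of mass $\beta$, restricted eigenvalue (RE) bounds on an arbitrary spherical set of fixed threshold VC dimension $d$ can require order $\beta^{-1}d\log(1/\beta)$ samples, however small the Gaussian width (Fu, Xu, Zhang and Tao, 2026). Norm-regularized recovery involves only sections of convex cones, and we show that these obey a different law. The worst-case probability of a zero RE is exactly $\mathbb P\{\mathrm{Bin}(n,\beta)\le d\}$. Order $d/\beta$ samples give an RE of order $\beta/d$, in every dimension, at every width, and without moment assumptions. This level is optimal: a constant factor above it, a logarithm becomes necessary, even for isotropic designs. At level $\beta/2$, for $d\ge3$, the worst-case sample complexity over cones of width at most $w$ is
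$$\Theta\big(\beta^{-1}[\,d+\min\{w^2,\ d\log(1/\beta)\}+\log(1/\delta)\,]\big),$$
with universal constants. Gaussian width therefore determines how much of the logarithm a convex cone can retain.

## 1 Introduction

Minimizing a norm subject to linear measurements recovers a signal when no descent direction of the norm is invisible to the measurements. The descent directions form a convex cone $\mathcal C\subseteq\mathbb R^p$. For $A=\mathcal C\cap\mathbb S^{p-1}$ and a matrix $X$ with i.i.d. rows $Z_1,\dots,Z_n\sim P$, stability is measured by
$$\Lambda_n=\Lambda_n(X;A)=\inf_{u\in A}\frac1n\sum_{i=1}^n\langle Z_i,u\rangle^2 .$$

Say that a row $z$ *detects* $u$ if $|\langle z,u\rangle|\ge1$. Banerjee, Chen and Sivakumar (2015) asked whether the Gaussian width $w(A)=\mathbb E\sup_{u\in A}\langle g,u\rangle$ controls $\Lambda_n$ when each direction is detected with probability at least $\beta$. Fu et al. (2026) and Zhao (2026) showed that it does not.

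Fu et al. also identified a replacement. If the detection events have VC dimension $d$ on the support of $P$, then
$$n\gtrsim\beta^{-1}\{d\log(2/\beta)+\log(1/\delta)\}\tag{1}$$
gives $\Lambda_n\ge\beta/2$ with probability at least $1-\delta$. For fixed $d$ and small $\beta$, their examples need this many samples even for $\Lambda_n>0$, and have arbitrarily small width.

Those examples are finite sets. Fu et al. lift them to descent cones, but make no claim about the VC dimension of the lift. This suggests a question: *what replaces (1) when the directions form a convex cone?*

**Our answer.** It depends on the required RE level and on the Gaussian width, neither of which matters for arbitrary sets. For fixed $d\ge3$, small $\beta$ and constant confidence, the worst-case sample sizes have the following orders.

| Goal | Arbitrary sets of width $\le w$ | Convex cones of width $\le w$ |
|---|---|---|
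| $\Lambda_n>0$ | $\beta^{-1}d\log(1/\beta)$ | $\beta^{-1}d$ |
| $\Lambda_n\ge c\beta/d$ | $\beta^{-1}d\log(1/\beta)$ | $\beta^{-1}d$ |
| $\Lambda_n\ge\beta/2$ | $\beta^{-1}d\log(1/\beta)$ | $\beta^{-1}[d+\min\{w^2,d\log(1/\beta)\}]$ |

**The remaining obstruction is normalization.** The cone is convex, but its spherical section is not. An average of many nearly orthogonal, poorly measured directions is short, and rescaling it can make it well measured. A wide cone can therefore hide many separate bad directions, and a sample must deal with each of them. The main step of this paper shows that their energy cannot be much below $\beta/d$ unless the VC dimension exceeds $d$.

**Main contributions.**

- *An exact law for exact recovery.* The worst-case failure probability is a binomial tail (Theorem 1). Consequently, no general cone lift can preserve VC dimension (Corollary 3).
- *The critical RE level.* The largest level that can be guaranteed without a $\log(1/\beta)$ factor is of order $\beta/d$ (Theorem 4).
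- *A sharp joint law.* At level $\beta/2$ we determine the sample complexity simultaneously in $d,w,\beta,\delta$ (Theorem 8). The width term is necessary even under isotropy.

**Relation to earlier log-free bounds.** Binomial tails for random convex programs are due to Campi and Garatti (2008) and Calafiore (2010). Hayakawa, Lyons and Oberhauser (2023) prove log-free inclusions for random convex hulls. Applied here, such results involve the ambient dimension, which can be of order $1/\beta$ while $d=3$. Section 7 credits the individual techniques.

**Scope.** The upper bounds assume only convexity, small-ball mass and a VC bound. Every lower bound uses the descent cone of a polyhedral norm. Complete proofs are in the appendices.

## 2 Problem setup and proof ideas

Throughout, $\mathcal C\ne\{0\}$ is a closed convex cone, $A$ is its spherical section, and $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ denote positive universal constants. For an integer $d\ge1$ and $0<\beta<1$, call $(\mathcal C,P)$ **$(d,\beta)$-admissible** if

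1. $P\{|\langle Z,u\rangle|\ge1\}\ge\beta$ for every $u\in A$;
2. the sets $\{z\in\operatorname{supp}P:|\langle z,u\rangle|\ge1\}$, $u\in A$, have VC dimension at most $d$.

Write $F_d(n,\beta)=\mathbb P\{\mathrm{Bin}(n,\beta)\le d\}$.

**Anchors give a convex problem.** Fix a vector $a$, the anchor, and maximize $\langle a,v\rangle$ over $v\in\mathcal C$ with $\|v\|\le1$ and $\|Xv\|_\infty\le1$. If a poorly measured direction correlates with $a$, the optimum lies on the sphere. There the small-ball condition applies, and the tight rows are shattered. A counting argument then gives a binomial tail.

**Directions that avoid all anchors can be averaged.** If failure remains likely, the distribution of the bad direction has small second moment along every line. The means of such distributions form a convex set. These means are short, so the hypotheses say little about them directly. A quadratic potential transfers both hypotheses from the sphere to this set, at scale $d^{-1/2}$.

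**Width counts anchors.** The normalized projection of a Gaussian vector onto $\mathcal C$ has correlation of order $\sqrt\kappa$ with any given direction of $A$, with probability at least $ce^{-C\kappa(1+w(A)^2)}$. Averaging over this random anchor gives RE at level $\kappa\beta$.

## 3 An exact binomial law for exact recovery

**Theorem 1 (Binomial law).** *Every $(d,\beta)$-admissible pair satisfies, for all $n\ge1$,*
$$\mathbb P\{\Lambda_n=0\}\le F_d(n,\beta).$$
*For every $\eta>0$, the right side is the supremum of the left over admissible pairs in which $P$ is symmetric and $\mathcal C$ is a polyhedral descent cone with $w(A)\le\eta$.*

The upper bound rests on the following statement, which is used again in the next two sections.

**Lemma 2 (Anchor bound).** *For every $(d,\beta)$-admissible pair and every fixed $a$ with $\|a\|\le1$,*
$$\mathbb P\{\exists v\in\mathcal C:\ \|Xv\|_\infty<\langle a,v\rangle\}\le F_d(n,\beta).$$

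For sharpness, directions are polynomials of degree $d$ and nonzero rows are point evaluations. Any $d$ evaluations leave a kernel direction. Appendix B proves both results.

**Corollary 3 (Cone lifts must increase VC dimension).** *If $A$ has positive small-ball mass and $\Lambda_n=0$ almost surely, then its threshold VC dimension is at least $n$.*

This holds because $F_d(n,\beta)<1$ for $n>d$. For example, $M$ disjoint singleton ranges have VC dimension one, and every sample of size $M-1$ misses one of them. Any cone lift that has positive small-ball mass and turns missed ranges into kernel directions therefore has threshold VC dimension at least $M-1$.

## 4 The logarithm disappears below level β/d

Theorem 1 gives no conditioning. The next theorem gives the best order available without a logarithm.

**Theorem 4 (Critical level).**

*(i) Every $(d,\beta)$-admissible pair satisfies*
$$\mathbb P\Big\{\Lambda_n<\frac{\beta}{256(d+3)}\Big\}\le140(d+3)\,16^{d+1}e^{-\beta n/40}.$$
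*In particular, this probability is at most $\delta$ once $n\ge C\beta^{-1}(d+\log(1/\delta))$.*

*(ii) For $d\ge3$ and $\beta\le c/d^2$, there are a polyhedral descent cone and a centered isotropic design, forming a $(d,\beta)$-admissible pair, such that*
$$\mathbb P\Big\{\Lambda_n<\frac{3\beta}{2d}\Big\}\ge\frac12\qquad\text{for some }n\ge c\beta^{-1}\log(1/\beta).$$

For a probability measure $q$ on $A$, put
$$\bar q=\int u\,dq(u),\qquad\Sigma_q=\int uu^\top dq(u),\qquad r=\frac1{4\sqrt{d+3}}.$$
Call $q$ **diffuse** if it is finitely supported and $\|\Sigma_q\|_{\rm op}<r^2$.

**Lemma 5 (Diffuse means are visible).** *For every $(d,\beta)$-admissible pair,*
$$\mathbb P\{\exists\text{ diffuse }q:\ \|X\bar q\|_\infty<r\}\le F_{d+1}(n,\beta).$$

The threshold $r$ does not shrink with $\|\bar q\|$, which can be arbitrarily small. The proof uses the potential
$$\Phi(q)=\|\bar q\|^2-\tfrac12\|\Sigma_q\|_F^2 .$$
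At a maximum of $\Phi$ under $O(d)$ linear constraints, half the trace of $\Sigma_q$ lies in $O(d)$ eigenvalues. Since $\Phi$ is nearly nonnegative on diffuse measures, the maximizer has a mean of length at least of order $d^{-1/2}$. This rules out cancellation among the directions, even when the cone contains lines.

To deduce part (i), split the sample in two. Lemma 2, applied to the second half, forces a likely bad direction to have a diffuse conditional law. Its mean is then poorly measured by the first half, which Lemma 5 makes unlikely. Appendix C gives the details. Part (ii) follows from Proposition 7 below.

## 5 Gaussian width governs the remaining cost

**Theorem 6 (Width bound).** *For every $(d,\beta)$-admissible pair and $0<\kappa\le1/2$,*
$$\mathbb P\{\Lambda_n<\kappa\beta\}\le16^{d+1}\exp\!\big(640\,\kappa\,(w(A)+\tfrac12)^2-\beta n/60\big).$$

One family of cones supplies the matching obstructions.

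**Proposition 7 (Coupon collection in a wide cone).** *There is a universal $\ell_0$ with the following property. Let $0<\kappa\le1/2$, and let $k\ge1$ and $\ell_0\le\ell\le\kappa/(40\beta)$ be integers. Then some polyhedral descent cone and symmetric design are $(\lceil3k/(2\kappa)\rceil,\beta)$-admissible and satisfy*
$$w(A)^2\le\frac{Ck\log\ell}{\kappa},\qquad\mathbb P\{\Lambda_n<\kappa\beta\}\ge\frac12\quad\text{at }n=\Big\lfloor\frac{\lceil\kappa k/30\rceil\log\ell}{4\beta}\Big\rfloor .$$
*If $\beta\le\kappa^2/42$, the design can be chosen isotropic.*

In this cone, coordinate rows detect the concentrated directions, and one additional row type detects all the spread-out directions. Few coordinates can reach the threshold together, so the VC dimension is small. The additional row gives little energy to a concentrated direction built on unobserved coordinates.

Let $\mathsf N_{\rm cone}(d,w,\beta,\delta)$ be the least $n_0$ such that $\mathbb P\{\Lambda_n\ge\beta/2\}\ge1-\delta$ for each $n\ge n_0$ and each $(d,\beta)$-admissible pair with $w(A)\le w$, in any dimension.

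**Theorem 8 (Sharp joint law).** *For all $d\ge3$, $w>0$ and $0<\beta,\delta\le1/4$,*
$$\mathsf N_{\rm cone}(d,w,\beta,\delta)\asymp\frac{d+\min\{w^2,\ d\log(1/\beta)\}+\log(1/\delta)}{\beta},$$
*with universal constants. The same holds if only polyhedral descent cones are allowed.*

Appendices D and E prove these three statements.

## 6 Consequences and scope

Suppose $y=X\theta^\star+e$ with $\|e\|\le\sigma\sqrt n$, and let $\mathcal C$ be the closed descent cone of a norm at $\theta^\star$. Any minimizer of that norm subject to $\|y-X\theta\|\le\sigma\sqrt n$ has error at most $2\sigma/\sqrt{\Lambda_n}$ (Chandrasekaran et al., 2012). With high probability, Theorem 4 bounds the error by $32\sigma\sqrt{(d+3)/\beta}$ after order $d/\beta$ samples. Theorem 6 removes the factor $\sqrt d$ after order $w(A)^2/\beta$ further samples.

These gains cannot be obtained by counting detections at the original threshold. Split a short circular arc into $\lfloor1/\beta\rfloor$ equal closed pieces, and use equally likely rows that each detect exactly one piece. The VC dimension is at most two and the width is small. Yet some direction stays undetected until every row type has appeared, which takes order $\beta^{-1}\log(1/\beta)$ samples.

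As in (1), $d$ is measured on the support of the design. A full-dimensional cone and a fully supported design have $d\ge p-1$, so independence of $p$ matters for designs with structured support. We do not determine the joint law at levels strictly between $\beta/d$ and $\beta$ in order, or the width term for $d\le2$.

## 7 Related work

**Small-ball methods and ε-nets.** Koltchinskii and Mendelson (2015) used threshold VC dimension to bound smallest singular values. The law (1) of Fu et al. builds on ε-net theory (Haussler and Welzl, 1987; Komlós, Pach and Woeginger, 1992). We use their upper bound, their realization of polyhedral cones as descent cones, and a version of their coupon-collector calculation.

**Convex programs and Helly-type counting.** The scenario approach controls violation probabilities through the number of support constraints (Campi and Garatti, 2008; Calafiore, 2010). Zhang et al. (2015) bound that number for structured constraints and compare it with VC bounds. Bousquet et al. (2020) remove logarithms in learning through stable compression. The connection between convexity and shattering goes back to Lawrence (1983). Lemma A.2 below is a form of the optimal fractional Helly count, and its exterior-algebra method is due to Kalai (1984) and Alon and Kalai (1985). We claim no novelty for that count.

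**Other tools.** Random thinning is the device of Clarkson and Shor (1989). Freezing tight constraints is familiar from Beck and Fiala (1981). The Gaussian shift in Appendix D is modeled on the proof of the dual Sudakov inequality (Ledoux and Talagrand, 1991).

## 8 Conclusion

On convex cones, exact recovery and RE of order $\beta/d$ need only order $d/\beta$ samples. Better conditioning can bring back the ε-net logarithm, and at level $\beta/2$ the worst-case additional cost is $\beta^{-1}\min\{w^2,d\log(1/\beta)\}$. The sharp interpolation between these two levels remains open.

## Appendix A. Auxiliary facts

We use two results of Fu et al. The first is that (1) suffices for every countable spherical set with small-ball mass $\beta$ and threshold VC dimension at most $d$, for $\beta,\delta\le1/4$. It extends to our sets because $\Lambda_n$ is unchanged on passing to a dense subset. The second is that every full-dimensional pointed polyhedral cone is a descent cone of a polyhedral norm.

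### A.1 Reduction to finite lists

A **configuration** is a list $z_1,\dots,z_M$, with repetitions allowed, such that each $u\in A$ is detected by at least $m\ge1$ indices and no $d+1$ indices are shattered. Let $X_S$ have the rows indexed by $S$, and set
$$H_k=\sum_{i\le k}\binom mi\binom{M-m}{n-i}.$$

**Lemma A.1.** *Suppose a permutation-invariant Borel property of $n$ rows holds for at most $H_k$ of the $n$-subsets of every configuration. Then it has probability at most $F_k(n,\beta)$ under every admissible design.*

*Proof.* Fix $0<\beta'<\beta$ and draw $M$ rows. Each detection event is a disjoint union of two closed halfspaces, and halfspaces satisfy the uniform law of large numbers. With probability tending to one, the rows therefore form a configuration with $m=\lceil\beta'M\rceil$.

By exchangeability, the probability in question is the expected fraction of $n$-subsets with the property. It is at most $o(1)+H_k/\binom Mn$, which tends to $F_k(n,\beta')$. Let $\beta'\uparrow\beta$. ∎

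When treating a configuration, we project the rows and the anchor onto $\operatorname{span}\mathcal C$. We may thus assume that $\mathcal C$ has nonempty interior.

For $b\in(1/2,1)^M$, **constraint $j$** is $|\langle z_j,x\rangle|\le b_j$. It is **tight** when equality holds. Every $u\in A$ violates at least $m$ constraints.

### A.2 A counting lemma

**Lemma A.2.** *Let $\varphi$ be concave on a convex set $K$, and let $\mathcal F$ be a family of $n$-subsets of $[M]$. Suppose that for each $S\in\mathcal F$:*

- *$\varphi$ has a unique maximizer $x_S$ on $K$ subject to the constraints in $S$;*
- *at most $k$ constraints in $S$ are tight at $x_S$;*
- *$x_S$ violates at least $m$ of the $M$ constraints.*

*Then $|\mathcal F|\le H_k$.*

*Proof.* Let $B_S\subseteq S$ be the tight set and $V_S$ the violated set. For $S,T\in\mathcal F$,
$$B_S\subseteq T\ \text{ and }\ T\cap V_S\ne\emptyset\quad\Longrightarrow\quad\varphi(x_T)<\varphi(x_S).\tag{2}$$
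Indeed, $x_T\ne x_S$, and a short step from $x_S$ toward $x_T$ is feasible for $S$. If $\varphi(x_T)\ge\varphi(x_S)$, this step would contradict uniqueness.

Choose a subspace $E\subseteq\mathbb R^M$ of dimension $M-m$ that projects onto every set of $M-m$ coordinates, for instance using a Vandermonde matrix. For $j\in S\setminus B_S$, choose $f_{S,j}\in E$ that agrees with $e_j$ outside $V_S$. Define
$$\omega_S=\bigwedge_{j\in B_S}e_j\ \wedge\bigwedge_{j\in S\setminus B_S}f_{S,j}.$$
The coefficient of $e_S=\bigwedge_{j\in S}e_j$ in $\omega_S$ is $\pm1$. For $T\ne S$, the coefficient of $e_T$ vanishes unless $B_S\subseteq T$ and $T\cap V_S\neq\emptyset$. By (2), the coefficient matrix indexed by $\mathcal F$ is triangular when ordered by $\varphi(x_S)$. Hence the $\omega_S$ are linearly independent.

Extend a basis of $E$ to $\mathbb R^M$. Each $\omega_S$ is a combination of basis wedges with at most $k$ factors outside $E$. There are $H_k$ such wedges. ∎

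### A.3 Tight rows on the sphere

Call $b$ **generic** if the rows tight at any one point are linearly independent, and no unit vector has $p$ tight rows. Failure places $b$ on one of finitely many hyperplanes or quadrics, so almost every $b$ is generic.

**Lemma A.3.** *(a) Let $u\in A\cap\operatorname{int}\mathcal C$ satisfy $|\langle z_j,u\rangle|=1$ for $j\in B$. If $u$ and $(z_j)_{j\in B}$ are together linearly independent, then $|B|\le d$.*

*(b) Let $D\subset\operatorname{int}\mathcal C$ be compact. For all generic $b$ close enough to $\mathbf 1$, each unit vector in $D$ has at most $d+1$ tight rows.*

*Proof.* (a) Given signs $s_j$, choose $h\perp u$ with $\langle z_j,h\rangle=s_j\langle z_j,u\rangle$ for $j\in B$. For small $t>0$, the vector $u_t=(u+th)/\|u+th\|$ lies in $A$, and $|\langle z_j,u_t\rangle|=1+ts_j+O(t^2)$. Thus $B$ is shattered.

(b) Otherwise, compactness gives a unit $u\in D$ and $d+2$ independent rows with $|\langle z_j,u\rangle|=1$. One of them can be removed so that $u$ is outside the span of the rest. This contradicts (a). ∎

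### A.4 Thinning

Form $\widetilde X$ by replacing each row of $X$ by zero, independently, with probability $7/8$. The zero row belongs to no shattered set, so the new design is $(d,\beta/8)$-admissible. Given $X$, any specified set of at most $x$ rows is erased with probability at least
$$(7/8)^x\ge e^{-0.1336x}.\tag{3}$$
Markov's inequality applied to $16^{-\mathrm{Bin}(n,\beta/8)}$ gives
$$F_k(n,\beta/8)\le16^ke^{-15\beta n/128}.\tag{4}$$

## Appendix B. Proof of the binomial law

### B.1 The anchor bound

Fix a configuration. Let $\mathcal F$ consist of the $n$-sets $S$ for which some $v_S\in\mathcal C$ satisfies $\|X_Sv_S\|_\infty<\langle a,v_S\rangle$. We prove
$$|\mathcal F|\le H_d,\tag{5}$$
which gives Lemma 2 by Lemma A.1.

There are finitely many strict inequalities. By rescaling the $v_S$ and perturbing them and $a$, we may assume
$$v_S\in\operatorname{int}\mathcal C,\qquad\|X_Sv_S\|_\infty<1<\langle a,v_S\rangle,\qquad\|a\|<1,$$
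and that $a$ lies in no proper subspace spanned by rows.

Call $u\in A\cap\operatorname{int}\mathcal C$ *exceptional* if it lies in the span of some independent rows that all satisfy $|\langle z_j,u\rangle|=1$. The rows and signs determine $u$, so there are finitely many exceptional points. Choose a compact convex $D\subset\operatorname{int}\mathcal C$ containing all $v_S$, a neighborhood of each exceptional point, and a point $v_0$ with $\|v_0\|<1$ and $\max_j|\langle z_j,v_0\rangle|<1/2$.

Take $b$ generic and close to $\mathbf 1$. For $S\in\mathcal F$, maximize $\langle a,x\rangle$ on $K=D\cap\{\|x\|\le1\}$ subject to the constraints in $S$. The point $v_0$ is feasible. Every maximizer has norm one, because otherwise a short step toward $v_S$ improves it. Strict convexity of the ball makes the maximizer $x_S$ unique. As it lies in $A$, it violates at least $m$ constraints.

By Lemma A.2, it remains to show that at most $d$ constraints of $S$ are tight when $b$ is close enough to $\mathbf 1$. Suppose not. Along a sequence of generic $b\to\mathbf 1$, we may fix $S$ and its tight set $B$, with $d<|B|<p$, and assume $x_S\to u$.

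Let $L=\operatorname{span}(z_j:j\in B)$. Lemma A.3(a) forces $u\in L$. So $u$ is exceptional, and eventually $x_S\in\operatorname{int}D$. The tight constraints are strictly satisfied at $v_0$, so the Karush–Kuhn–Tucker conditions give
$$a=\mu x_S+\sum_{j\in B}\lambda_j\operatorname{sign}(\langle z_j,x_S\rangle)\,z_j,\qquad\mu,\lambda_j\ge0.$$
Pairing with $x_S$ shows $\mu\le1$. Hence $\operatorname{dist}(a,L)\le\operatorname{dist}(x_S,L)\to0$. This puts $a$ in a proper subspace spanned by rows, a contradiction. ∎

### B.2 The upper bound in Theorem 1

Let $a_0$ be the sum of finitely many vectors of the dual cone that span its linear hull. By the bipolar theorem, each $v\in\mathcal C$ satisfies $\langle a_0,v\rangle>0$ or $-v\in\mathcal C$.

In a configuration, choose $v_S\in A\cap\ker X_S$ for every $n$-set that admits one. Choose $a$ close to $a_0$ and orthogonal to none of these finitely many vectors. After replacing some $v_S$ by $-v_S\in\mathcal C$, all inner products $\langle a,v_S\rangle$ are positive. Rescale $a$ into the unit ball. Then (5) bounds the number of these sets by $H_d$, and Lemma A.1 applies. ∎

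### B.3 Sharpness

For $v\in\mathbb R^{d+1}$ put $f_v(x)=v_0x^d+\varepsilon^{-1}\sum_{i=1}^dv_ix^{d-i}$, and let
$$\mathcal C=\{v:\ |v_i|\le2^d\varepsilon v_0\text{ for }1\le i\le d\}.$$
This cone is pointed, polyhedral and full-dimensional. Its width is at most $\eta$ for small $\varepsilon$.

For large $M$, define $z_1,\dots,z_M$ by $\langle z_j,v\rangle=Rf_v(j/M)$. Any $d+1$ of them form a basis. For large $R$, each unit vector is therefore missed by at most $d$ rows. Give each pair $\pm z_j$ total mass $\beta/(M-d)$, split equally, and put the remaining mass at zero. The small-ball mass is at least $\beta$. A shattered set contains neither zero nor an opposite pair, and some direction misses all of it, so it has at most $d$ points.

Any set of at most $d$ nodes is contained in the root set of a monic polynomial of degree $d$ with coefficients bounded by $2^d$. Hence
$$\mathbb P\{\Lambda_n=0\}\ge F_d\big(n,\beta M/(M-d)\big).$$
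Let $M\to\infty$. ∎

## Appendix C. The width-free bound

### C.1 Proof of Lemma 5

Fix a configuration. Let $\mathcal F$ consist of the $n$-sets $S$ admitting a diffuse $q_S$ with $\|X_S\bar q_S\|_\infty<r$. By Lemma A.1, it suffices to show $|\mathcal F|\le H_{d+1}$.

Both conditions on $q_S$ are strict, so we may assume that the atoms $u_1,\dots,u_N$ of all these measures lie in $\operatorname{int}\mathcal C$. Let $\Delta$ be the simplex of probability vectors on these atoms, and put $v(q)=\bar q/r$. The set $D=v(\Delta)$ is a compact convex subset of $\operatorname{int}\mathcal C$. Fix a generic $b$ for which Lemma A.3(b) holds and each $v(q_S)$ satisfies the constraints in $S$.

Let $G$ be the Gram matrix of the atoms, and let $\circ$ denote the entrywise product. Then
$$\Phi(q)=\|\bar q\|^2-\tfrac12\|\Sigma_q\|_F^2=q^\top\big(G-\tfrac12G\circ G\big)q.$$
Define
$$\Gamma=\{q\in\Delta:\Phi(q)\ge-r^2/2\},\qquad K=\{v(q):q\in\Delta,\ \|\Sigma_q\|_{\rm op}\le r^2\}.$$
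The set $K$ is compact and convex. It lies in the unit ball, because $\bar q\bar q^\top\preceq\Sigma_q$. It also lies in $v(\Gamma)$, because $\operatorname{tr}\Sigma_q=1$ gives $\|\Sigma_q\|_F^2\le\|\Sigma_q\|_{\rm op}$.

**Step 1.** *If $q\in\Gamma$ is a local maximum of $\Phi$ on a slice of $\Delta$ defined by at most $d+2$ affine equations, then $\|v(q)\|>1$.*

Put $W=\operatorname{diag}(\sqrt{q_1},\dots,\sqrt{q_N})$ and $J=W(G-\frac12G\circ G)W$. For $y$ in a subspace of codimension at most $d+3$, both points $q\pm tWy$ remain in the slice for small $t$. Local maximality gives $y^\top Jy\le0$ on this subspace. Thus $J$ has at most $d+3$ positive eigenvalues, and their sum is at least $\operatorname{tr}J=1/2$.

By the Schur product theorem, $J\preceq WGW$. The nonzero eigenvalues of $WGW$ are those of $\Sigma_q$. The largest $d+3$ eigenvalues of $\Sigma_q$ therefore sum to at least $1/2$, and Cauchy–Schwarz gives
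$$\|\Sigma_q\|_F^2\ge\frac1{4(d+3)}=4r^2.$$
Consequently $\|\bar q\|^2=\Phi(q)+\frac12\|\Sigma_q\|_F^2\ge\frac32r^2$.

**Step 2.** *If $q\in\Gamma$ and $\|v(q)\|\le1$, then at most $d+1$ rows are tight at $v(q)$.*

Suppose $d+2$ rows are tight. Maximize $\Phi(q')$ over the slice on which their inner products with $v(q')$ equal those with $v(q)$. A maximizer $q'$ lies in $\Gamma$, so $\|v(q')\|>1$ by Step 1. The segment from $v(q)$ to $v(q')$ then contains a unit vector of $D$ with $d+2$ tight rows. This contradicts Lemma A.3(b).

**Step 3.** *Every $x\in K$ violates at least $m$ constraints.*

Suppose not, and let $I$ be the set of constraints satisfied by $x$. Since $|I|>M-m$, every direction in $A$ is detected by a row in $I$. Hence any $x'\in\mathcal C$ satisfying the constraints in $I$ has
$$\|x'\|\le\|X_Ix'\|_\infty<1.$$

Maximize $\Phi(q')$ over those $q'\in\Delta$ for which $v(q')$ satisfies the constraints in $I$. As $x\in v(\Gamma)$ is feasible, a maximizer $q'$ lies in $\Gamma$. It has $\|v(q')\|<1$, so at most $d+1$ rows are tight by Step 2. The other constraints in $I$ are slack. Thus $q'$ is a local maximum on the slice defined by the tight rows, contradicting Step 1.

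**Step 4.** Apply Lemma A.2 on $K$ with $\varphi(x)=-\|x\|^2$. For $S\in\mathcal F$, the point $v(q_S)$ is feasible, and strict concavity gives a unique maximizer. Steps 2 and 3 verify the remaining hypotheses with $k=d+1$. ∎

### C.2 Proof of Theorem 4(i)

The claim is trivial for $n=1$. For $n\ge2$, put $\rho=r/2$ and $F=F_{d+1}(\lfloor n/2\rfloor,\beta)$. We first show that the event $\mathcal E=\{\inf_{u\in A}\|Xu\|_\infty<\rho\}$ satisfies
$$\mathbb P(\mathcal E)\le(1+2/\rho^2)F=\big(1+128(d+3)\big)F.\tag{6}$$

Split $X$ into independent blocks $X',X''$, each with at least $\lfloor n/2\rfloor$ rows. On $\mathcal E$, let $U$ be the first member of a fixed dense sequence in $A$ with $\|XU\|_\infty<\rho$.

Fix a value of $X'$ for which $\mathbb P(\mathcal E\mid X')>2F/\rho^2$, and let $q$ be the law of $U$ given $X'$ and $\mathcal E$. For any unit vector $a$, the inequality $|\langle a,U\rangle|\ge\rho$ implies the event of Lemma 2 for $X''$, with anchor $a$ or $-a$. Therefore
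$$q\{|\langle a,u\rangle|\ge\rho\}\le\frac{2F}{\mathbb P(\mathcal E\mid X')}<\rho^2 .$$
It follows that $\|\Sigma_q\|_{\rm op}\le2\rho^2=r^2/2$.

Conditioning $q$ on a finite set of mass greater than $1/2$ gives a diffuse measure $q'$. Each of its atoms satisfies $\|X'u\|_\infty<\rho$, and so does its mean. By Lemma 5, such values of $X'$ have total probability at most $F$. All other values contribute at most $2F/\rho^2$ to $\mathbb P(\mathcal E)$. This proves (6).

Now suppose $\Lambda_n<\rho^2\beta/4=\beta/(256(d+3))$. For some $u\in A$, fewer than $\beta n/4$ rows satisfy $|\langle Z_i,u\rangle|\ge\rho$. If thinning erases those rows, $\mathcal E$ holds for $\widetilde X$. By (3), (4) and (6),
$$\mathbb P\{\Lambda_n<\rho^2\beta/4\}\le e^{0.0334\beta n}\big(1+128(d+3)\big)16^{d+1}e^{-15\beta(n-1)/256}.$$
The right side is at most $140(d+3)16^{d+1}e^{-\beta n/40}$. ∎

## Appendix D. The width bound

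We prove Theorem 6. For $\|a\|\le1$, let $\mathcal E_a$ be the event that some $v\in\mathcal C$ with $\langle a,v\rangle>0$ has at most $3\beta n/4$ rows satisfying $|\langle Z_i,v\rangle|\ge\langle a,v\rangle$. Erasing these rows produces the event of Lemma 2. Hence (3) and (4) give
$$\mathbb P(\mathcal E_a)\le e^{0.1002\beta n}16^de^{-15\beta n/128}\le16^de^{-\beta n/60}.\tag{7}$$
Put $\rho=\sqrt{4\kappa/3}\le\sqrt{2/3}$. If $u\in A$ has $\|Xu\|^2<\kappa\beta n$, then $\mathcal E_a$ holds for every $a$ with $\langle a,u\rangle\ge\rho$.

Let $\Pi$ be the metric projection onto $\mathcal C$. Set $a(x)=\Pi x/\|\Pi x\|$, with $a(x)=0$ if $\Pi x=0$. Fix $u\in A$, and let $g$ be a standard Gaussian vector independent of $X$. Since
$$\|\Pi g\|=\max\Big\{0,\sup_{v\in A}\langle g,v\rangle\Big\}\le\sup_{v\in A}\langle g,v\rangle+\max\{0,-\langle g,u\rangle\},$$
we have $\mathbb E\|\Pi g\|\le\bar w:=w(A)+1/2$. With probability at least $1/4$, both $\|\Pi g\|\le4\bar w$ and $\langle g,u\rangle\ge0$ hold.

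Let $t=4\bar w\rho/(1-\rho)$. The map $\Pi$ is 1-Lipschitz and satisfies $\langle\Pi x,u\rangle\ge\langle x,u\rangle$. On the event just described,
$$\langle a(g+tu),u\rangle\ge\frac t{t+4\bar w}=\rho .$$
The density of the law of $g+tu$ relative to that of $g$ has second moment $e^{t^2}$. Cauchy–Schwarz therefore gives
$$\mathbb P\{\langle a(g),u\rangle\ge\rho\}\ge e^{-t^2}/16\qquad\text{for every }u\in A.$$

By Fubini's theorem and (7),
$$\tfrac1{16}e^{-t^2}\,\mathbb P\{\Lambda_n<\kappa\beta\}\le\mathbb E_g\,\mathbb P(\mathcal E_{a(g)})\le16^de^{-\beta n/60}.$$
Finally, $(1-\rho)^{-2}\le30$ gives $t^2\le640\kappa\bar w^2$. ∎

## Appendix E. Lower bounds and the joint law

### E.1 Proof of Proposition 7

Put $\gamma=\sqrt{8\kappa/9}$ and $s=\lceil\kappa k/30\rceil$. Let $\mathcal C\subset\mathbb R^{1+k\ell}$ be generated by
$$v_y=\big(\gamma/4,\ y/\sqrt k\big),\qquad y\in[0,1]^{k\ell},\quad\sum_jy_j\le k .$$
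It is pointed, polyhedral and full-dimensional, hence a descent cone. Define
$$z_0=4e_0,\qquad z_j=\frac{10\sqrt k}{9\gamma}\,e_j\quad(1\le j\le k\ell).$$
Give $\pm z_0$ total mass $\beta$, and each other pair $\pm z_j$ total mass $\beta/s$, with equally likely signs. These masses sum to at most $\beta+30\ell\beta/\kappa<1$. Put the remainder at zero.

**Small-ball mass.** Write $t=\|v_y\|$, so that $\|y\|^2=k(t^2-\gamma^2/16)$. Row $z_0$ detects $v_y/t$ exactly when $t\le\gamma$. The coordinate rows that detect it are those in $I=\{j:y_j\ge0.9\gamma t\}$. We have $\|y\|^2\le|I|+0.9\gamma tk$. If $t>\gamma$, this gives
$$|I|\ge k\big(t^2-0.9\gamma t-\gamma^2/16\big)\ge\frac{3k\gamma^2}{80}=\frac{\kappa k}{30},$$
so $|I|\ge s$. In either case the detection probability is at least $\beta$.

**VC dimension.** From $|I|(0.9\gamma t)^2\le\|y\|^2<kt^2$ we get $|I|<3k/(2\kappa)$. A shattered set contains neither zero nor an opposite pair, and some direction detects all of it. Its size is at most $|I|+1\le\lceil3k/(2\kappa)\rceil$.

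**Width.** Since $t\ge\gamma/4$, the Gaussian maximal inequality over the $2^k\binom{k\ell}k\le(2e\ell)^k$ signed $k$-sets gives
$$w(A)\le1+\frac4{\gamma\sqrt k}\,\mathbb E\max_{|T|=k}\sum_{j\in T}|g_j|\le1+6\sqrt{k\log(2e\ell)/\kappa}.$$

**Failure.** Let $Y$ count the unobserved coordinate types at the stated sample size. Then
$$\mathbb EY=k\ell(1-\beta/s)^n\ge k\ell e^{-2\beta n/s}\ge k\sqrt\ell.$$
The missing-type indicators are negatively correlated, so $\operatorname{Var}Y\le\mathbb EY$. Let $N_0$ count the rows $\pm z_0$. For $\ell\ge4$, Chebyshev's inequality gives
$$\mathbb P\{Y<k\}\le4/\sqrt\ell,\qquad\mathbb P\{N_0\ge9\beta n/8\}\le64/(\beta n).$$
As $\beta n\ge\frac14\log\ell-1$, these probabilities sum to at most $1/4$ when $\ell_0$ is large. Outside the two events, let $y$ indicate $k$ unobserved types. Then $t>1$, and
$$\Lambda_n\le\frac{N_0\gamma^2}{nt^2}<\kappa\beta.$$

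**Isotropy.** The covariance $\Sigma$ is diagonal, with entries below $42\beta/\kappa^2$. If $\beta\le\kappa^2/42$, then $R=(\mathrm{Id}-\Sigma)^{1/2}$ is a positive diagonal matrix. The compact set $RA$ consists of nonnegative vectors with positive zeroth coordinate.

Consider the skew-symmetric map $\Omega x=(-\sum_{j\ge1}x_j,\ x_0\mathbf 1)$. For small $\varepsilon>0$, the rotation $e^{\varepsilon\Omega}$ sends $RA$ into the open positive orthant. The rows $h_i$ of $e^{\varepsilon\Omega}R$ therefore satisfy
$$\sum_ih_ih_i^\top=\mathrm{Id}-\Sigma,\qquad\min_{u\in A}\langle h_i,u\rangle>0.$$
Move mass $\pi$ from zero to each pair $\pm h_i/\sqrt\pi$. The design becomes isotropic. For small $\pi$, the new rows detect every direction, so they belong to no shattered set. They also appear in the sample with probability at most $1/4$, so the failure probability remains at least $1/2$. ∎

### E.2 Proof of Theorem 4(ii)

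Apply Proposition 7 with $k=1$, $\kappa=3/(2d)$ and $\ell=\lfloor\kappa/(40\beta)\rfloor$. If $\beta\le c/d^2$ with $c$ small, then $\beta\le\kappa^2/42$ and $\ell\ge\max\{\ell_0,\beta^{-1/2}\}$. The resulting sample size is at least $c\beta^{-1}\log(1/\beta)$. ∎

### E.3 Proof of Theorem 8

For the upper bound, take the better of (1) and Theorem 6 with $\kappa=1/2$.

For the lower bound, Theorem 1 shows that $\mathsf N_{\rm cone}>n$ whenever $F_d(n,\beta)>\delta$. This holds for $n\le d/(2\beta)$ by Markov's inequality. It also holds for $n<\log(1/\delta)/(2\beta)$, because $(1-\beta)^n\ge e^{-2\beta n}$. Hence
$$\mathsf N_{\rm cone}\ge c\beta^{-1}\big(d+\log(1/\delta)\big).\tag{8}$$

Put $\mu=\min\{w^2,d\log(1/\beta)\}$. Choose a small universal $c_1\le1/2$, and then a large universal $C_1$. If $\mu\le C_1d$, then (8) already proves the theorem.

Otherwise take $\kappa=1/2$, $k=\lfloor d/3\rfloor$ and $\ell=\lfloor e^{c_1\mu/d}\rfloor$. Since $\log(1/\beta)\ge\mu/d>C_1$, we have
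$$\ell_0\le\ell\le\beta^{-1/2}\le1/(80\beta).$$
Proposition 7 gives an isotropic example with VC dimension at most $3k\le d$ and squared width at most $2Ck\log\ell\le w^2$. It has $\Lambda_n<\beta/2$ with probability at least $1/2$ at a sample size $n\ge c\mu/\beta$. Together with (8), this proves the lower bound. All the cones used are polyhedral descent cones. ∎
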